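# Sensitivity analysis of monotone inclusions without joint differentiability: sharp exceptional sets of parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the inclusion $\xi(p)\in A(p,x)+B(p,x)$ in a Hilbert space, where $A(p,\cdot)$ is uniformly Lipschitz and strongly monotone and $B(p,\cdot)$ is maximal monotone. Adly and Rockafellar differentiated its solution for a scalar parameter, and asked what happens for $p\in\mathbb R^n$ without differentiability of the data in the pair $(p,x)$. We assume only partial derivatives at the solution: semi-derivatives in $p$ of $A-\xi$ and of the resolvent of $B$, a semi-derivative of $A$ in $x$, and a maximal monotone proto-derivative of $B$ in $x$. We prove that the solution is then differentiable outside a σ-porous set of parameters. Its derivative solves a monotone inclusion in which the parameter derivatives are taken in the opposite direction. The exceptional class is sharp: semi-differentiability can fail on any prescribed σ-porous set, even for strongly convex minimization in $\mathbb R^n$ with a Lipschitz, separately $C^1$ gradient. We also find the sharp classes in three variants: data continuous in $p$ with power-type remainders, parameters in a separable Hilbert space, and a scalar parameter with the maximality of the proto-derivative dropped.

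**AMS Subject Classifications:** 49J53; 49J52; 47H05; 58C20; 28A05.

**Key words and phrases:** Sensitivity analysis; maximal monotone operators; proto-differentiability; partial derivatives; σ-porous sets; bounded Hausdorff convergence; primal-dual inclusions.

## 1 Introduction

Monotone inclusions cover convex optimality conditions, variational inequalities and saddle point problems. When they depend on a parameter, one wants to obtain the derivative of the solution from derivatives of the data. Robinson's implicit function theorem [13] does so through approximations in the state that are uniform in the parameter. The approach by proto-derivatives [14, 10] differentiates in parameter and state jointly.

Adly and Rockafellar [2, Theorem 3.1] carried out the second approach for strongly monotone inclusions, all of whose data depend on a scalar parameter. Wachsmuth [17] allowed parameters in a Banach space, assuming directional differentiability of the single-valued part and of the resolvent in the pair of variables. Bolte, Pauwels and Silveti-Falls [6] worked with path differentiability. In [2, Section 5], Adly and Rockafellar proposed treating a parameter in $\mathbb R^n$ without semi- and proto-differentiability in the product space. They also proposed repeating their analysis with bounded Hausdorff convergence. We determine how much of their theorem survives in these directions.

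Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal P$ is a separable real Banach space. For $p\in\mathcal P$ we consider

$$
\mathrm{VI}(p)\qquad \text{find } x(p)\in\mathcal H \text{ such that }\ \xi(p)\in A(p,x(p))+B(p,x(p)),
$$

where

(i) $A(p,\cdot):\mathcal H\to\mathcal H$ is $k$-Lipschitz and $\alpha$-strongly monotone, with $k,\alpha>0$ independent of $p$;

(ii) $B(p,\cdot):\mathcal H\rightrightarrows\mathcal H$ is maximal monotone, with resolvent $J(p,\cdot)=(\mathrm{Id}+B(p,\cdot))^{-1}$;

(iii) $\xi:\mathcal P\to\mathcal H$ is a given map.

The solution exists and is unique. Put $x^*(p)=\xi(p)-A(p,x(p))$ and $z(p)=x(p)+x^*(p)$, so that $x(p)=J(p,z(p))$. Our two hypotheses at a point $p$ each move only one variable.

**(H1)** The maps $A(\cdot,x(p))-\xi(\cdot)$ and $J(\cdot,z(p))$ are semi-differentiable at $p$, with semi-derivatives $a_p$ and $b_p$.

**(H2)** $A(p,\cdot)$ has a semi-derivative $A'_p$ at $x(p)$, and $B(p,\cdot)$ has a maximal monotone proto-derivative $B'_p$ at $x(p)$ relative to $x^*(p)$.

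For $\mathcal P=\mathbb R^n$, we show that outside a σ-porous set these hypotheses imply that $x$ is differentiable, and that $w=x'(p)q$ is the unique solution of

$$
a_p(-q)-b_p(-q)\in A'_p(w)+B'_p\big(w+b_p(-q)\big). \tag{1.1}
$$

The direction $-q$ matters. With $-a_p(q)$ and $-b_p(q)$ in place of $a_p(-q)$ and $b_p(-q)$, the formula can be wrong at every parameter (Example 3.1).

We then construct, for every σ-porous set, a problem whose solution is semi-differentiable at no point of that set. Corollary 4.1 lists five sharp results of this kind. One of them concerns the maximality in (H2), which is known not to be automatic for graph limits in infinite dimensions [16, 1]. We show that without it an operator can be proto-differentiable *everywhere* while the solution is non-differentiable on an arbitrary null subset of $\mathbb R$.

The closest results on partial derivatives are due to Bessis and Clarke [5] and to Zajíček [20]. They show, under separability assumptions in infinite dimensions, that partial differentiability of a Lipschitz map implies joint differentiability outside a σ-porous subset *of the product space*. This gives no information on $\mathrm{VI}(p)$, because the whole graph of a Lipschitz solution map is porous in $\mathcal P\times\mathcal H$. Our exceptional sets lie in $\mathcal P$.

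Section 2 fixes the terminology. Section 3 proves the differentiability theorem, and Section 4 contains the matching constructions. Primal-dual systems are treated in Section 5, and Section 6 mentions what remains open.

## 2 Background on generalized derivatives and porous sets

We write $\mathbb B(c,r)$ for an open ball and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$.

**Definition 2.1 (Semi-differentiability)** *A map $G$ between Banach spaces is semi-differentiable at $u$ if*

$$
D_sG(u)(q)=\lim_{t\downarrow0,\ q'\to q}\frac{G(u+tq')-G(u)}{t}
$$

*exists for every $q$. It is B-differentiable at $u$ if, in addition, $G(u+h)=G(u)+D_sG(u)(h)+o(\|h\|)$.*

When $D_sG(u)$ is linear, these notions become Hadamard and Fréchet differentiability. We use the following standard facts [15, 19]. Semi-derivatives are continuous and positively homogeneous, and they obey the chain rule. Their existence implies $G(u+h)-G(u)=O(\|h\|)$. A Lipschitz map is semi-differentiable as soon as it has all one-sided directional derivatives. On a finite-dimensional domain, semi-differentiability and B-differentiability coincide.

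**Definition 2.2 (Proto-differentiability)** *An operator $M:\mathcal H\rightrightarrows\mathcal H$ is proto-differentiable at $x$ relative to $x^*\in M(x)$ if the sets $(\operatorname{gph}M-(x,x^*))/t$ converge in the Painlevé-Kuratowski sense as $t\downarrow0$. The limit is the graph of the proto-derivative.*

Sets $C_t$ converge to $C$ in the *bounded Hausdorff* sense if, for every bounded set $W$, both $\sup_{u\in C\cap W}\operatorname{dist}(u,C_t)$ and $\sup_{u\in C_t\cap W}\operatorname{dist}(u,C)$ tend to $0$. We denote by **(H1b)** and **(H2b)** the hypotheses (H1) and (H2) strengthened to B-differentiability and to bounded Hausdorff convergence.

**Definition 2.3 (Porosity)** *A set $E\subset\mathcal P$ is porous at $p\in E$ if*

$$
\limsup_{h\to0}\frac{\operatorname{dist}(p+h,E)}{\|h\|}>0 .
$$

*It is directionally porous at $p$ if this holds with $h$ restricted to some ray. It is (directionally) porous if it is so at each of its points. A countable union of such sets is σ-(directionally) porous. We call $E$ porously scattered if every nonempty $M\subset E$ has a nonempty relatively open subset that is porous.*

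All these classes are stable under taking subsets. A σ-porous subset of $\mathbb R^n$ is meagre and Lebesgue null. Porously scattered sets are nowhere dense, so $\mathbb Q^n$ is σ-porous without being porously scattered.

**Proposition 2.1 (Zajíček [19, Corollary 3.9])** *For an arbitrary map from $\mathcal P$ to a Banach space, the points at which it is semi-differentiable but not Hadamard differentiable form a σ-directionally porous set.*

## 3 Sensitivity analysis under partial differentiability

We first turn the inclusion into an equation. For $(x,z)\in\mathcal H\times\mathcal H$, set

$$
F(p,x,z)=\big(A(p,x)+z-x-\xi(p),\ J(p,z)-x\big).
$$

**Lemma 3.1** *The map $F(p,\cdot)$ is a bijection of $\mathcal H\times\mathcal H$. It and its inverse are $K$-Lipschitz, with $K$ depending only on $k$ and $\alpha$. The first component $X_p(a,b)$ of the inverse is the unique solution $x$ of*

$$
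\xi(p)+a-b\in A(p,x)+B(p,x+b). \tag{3.1}
$$

**Proof.** Since $J(p,\cdot)$ is nonexpansive, $F(p,\cdot)$ is uniformly Lipschitz. The equation $F(p,x,z)=(a,b)$ means that

$$
z=x+\xi(p)+a-A(p,x),\qquad z-x-b\in B(p,x+b).
$$

Eliminating $z$ gives (3.1), which is uniquely solvable because $B(p,\cdot+b)$ is maximal monotone. For two data $(a,b)$ and $(a',b')$, put $y=x+b$ and $y'=x'+b'$. The monotonicity of $B(p,\cdot)$ and assumption (i) give

$$
\alpha\|y-y'\|\le\|a-a'\|+(1+k)\|b-b'\|.
$$

The estimates for $x$ and $z$ follow. ■

The first part of the next lemma is essentially [2, Theorem 3.1] with the parameter frozen.

**Lemma 3.2** *Under (H2), $X_p$ is semi-differentiable at $0$. Its semi-derivative $\Sigma_p(a,b)$ is the unique solution $w$ of $a-b\in A'_p(w)+B'_p(w+b)$. Under (H2b), $X_p$ is B-differentiable at $0$.*

**Proof.** The operators $A'_p$ and $B'_p$ satisfy (i) and (ii). By Lemma 3.1, $\Sigma_p$ is well defined and $K$-Lipschitz. Fix $(a,b)$, and write $w=\Sigma_p(a,b)$ and $x=x(p)$. Proto-differentiability provides

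$$
(y_t,y_t^*)\to\big(w+b,\ a-b-A'_p(w)\big)\quad\text{with}\quad x^*(p)+ty_t^*\in B(p,x+ty_t).
$$

Define

$$
b_t=y_t-w,\qquad a_t=b_t+y_t^*+\frac{A(p,x+tw)-A(p,x)}{t}.
$$

Then $(a_t,b_t)\to(a,b)$, and (3.1) shows that $X_p(ta_t,tb_t)=x+tw$. Hence

$$
\|X_p(ta,tb)-x-tw\|\le Kt\,\|(a_t,b_t)-(a,b)\|=o(t).
$$

As $X_p$ is Lipschitz, it is semi-differentiable. Under (H2b), all these convergences can be taken uniform for $\|(a,b)\|\le1$, since $w$ then stays bounded. ■

The main object is the *residual* that the solution for $p$ leaves in the problem for $p'$:

$$
R(p',p)=F(p',x(p),z(p)).
$$

We have $R(p,p)=0$. Hypothesis (H1) says that $R(\cdot,p)$ has the semi-derivative $V_p=(a_p,b_p)$ at $p$. By Lemma 3.1, for all $p,p',p''$,

$$
x(p')=X_p\big(R(p,p')\big), \tag{3.2}
$$

$$
\|x(p')-x(p)\|\le K\|R(p',p)\|,\qquad \|R(p'',p')-R(p'',p)\|\le K^2\|R(p',p)\|. \tag{3.3}
$$

Thus (H1) differentiates $R$ in its first argument, whereas (3.2) calls for the derivative in the second. To pass from one to the other, define

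$$
C_m=\{p:\ \|R(p+h,p)\|\le m\|h\|\ \text{ whenever }\|h\|\le1/m\},
$$

$$
\omega_p(\delta,q)=\sup_{0<s,s'\le\delta}\left\|\frac{R(p+sq,p)}{s}-\frac{R(p+s'q,p)}{s'}\right\|.
$$

The next proof compares two nearby points through a distant third one. This device appears in [19, Lemma 3.1].

**Lemma 3.3** *Let $p\in C_m$ satisfy (H1). If $\|q\|\le2$ and $0<t\le\delta\le1/(2m)$, then*

$$
\left\|\frac{R(p,p+tq)}{t}-V_p(-q)\right\|\le\omega_{p+tq}(2\delta,-q)+\omega_p(\delta,-q)+2m(K^2+1)\frac t\delta .
$$

**Proof.** Put $p'=p+tq$ and $p''=p-\delta q$. Then $p=p'-tq$ and $p''=p'-(\delta+t)q$, so

$$
\left\|\frac{R(p,p')}{t}-\frac{R(p'',p')}{\delta+t}\right\|\le\omega_{p'}(2\delta,-q),\qquad
\left\|\frac{R(p'',p)}{\delta}-V_p(-q)\right\|\le\omega_p(\delta,-q).
$$

Since $p\in C_m$, we have $\|R(p'',p)\|\le2m\delta$, and (3.3) gives $\|R(p'',p')-R(p'',p)\|\le2mK^2t$. Therefore

$$
\left\|\frac{R(p'',p')}{\delta+t}-\frac{R(p'',p)}{\delta}\right\|\le2m(K^2+1)\frac t\delta .
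$$

Adding the three estimates proves the lemma. ■

**Theorem 3.1** *Assume (i)–(iii).*

(a) *There is a σ-directionally porous set outside which (H1) and (H2) at $p$ imply that $x$ is Hadamard differentiable at $p$, with derivative given by (1.1). If $\mathcal P=\mathbb R^n$, this is a Fréchet derivative.*

(b) *There is a σ-porous set outside which (H1b) and (H2b) at $p$ imply that $x$ is Fréchet differentiable at $p$, with derivative given by (1.1).*

(c) *Let $\mathcal P=\mathbb R^n$, and let $A(\cdot,y)-\xi(\cdot)$ and $J(\cdot,y)$ be continuous for each $y\in\mathcal H$. Suppose that (H1) and (H2) hold at every $p$, and that*

$$
R(p+h,p)=V_p(h)+O(\|h\|^{1+\theta}),
$$

*where $\theta>0$ and the implied constant may depend on $p$. Then, outside a porously scattered set, $x$ is semi-differentiable with semi-derivative given by (1.1).*

**Proof.** (a) Let $(q_i)$ be dense in the closed unit ball of $\mathcal P$. Define

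$$
E_{i,j,m}=\{p\in C_m:\ \omega_p(1/m,-q)\le1/j\ \text{ whenever }\|q-q_i\|\le1/m\}.
$$

From each of the sets $C_m$ and $E_{i,j,m}$, take the points at which that set is directionally porous. The union $Z$ of all these points is σ-directionally porous.

Let $p\notin Z$ satisfy (H1) and (H2), and fix $i$ and $j$. By (H1), $p\in E_{i,j,m}$ for some $m$. Since $p\notin Z$, there are $q(t)\to q_i$ with $p+tq(t)\in E_{i,j,m}$. Lemma 3.3 with $\delta=1/(2m)$ and the continuity of $V_p$ give

$$
\limsup_{t\downarrow0}\left\|\frac{R(p,p+tq(t))}{t}-V_p(-q_i)\right\|\le\frac2j .
$$

Because $p+tq(t)\in C_m$, (3.3) shows that replacing $q(t)$ by $q_i$ changes the quotient by at most $K^2m\|q(t)-q_i\|$ for small $t$. As $j$ is arbitrary, $R(p,p+tq_i)/t\to V_p(-q_i)$ for every $i$.

Now fix $m_0$ with $p\in C_{m_0}$. For each $i$ there are $\tilde q(t)\to q_i$ with $p+t\tilde q(t)\in C_{m_0}$. Compare both $p+tq'$ and $p+tq_i$ with this point by (3.3). For $\|q\|\le1$ we obtain

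$$
\limsup_{t\downarrow0,\ q'\to q}\left\|\frac{R(p,p+tq')}{t}-V_p(-q_i)\right\|\le K^2m_0\|q-q_i\|.
$$

Letting $q_i$ approach $q$, and using homogeneity, we see that $R(p,\cdot)$ has the semi-derivative $q\mapsto V_p(-q)$ at $p$. By (3.2) and Lemma 3.2,

$$
D_sx(p)(q)=\Sigma_p\big(V_p(-q)\big),
$$

which is (1.1). It remains to add to $Z$ the set given by Proposition 2.1 for the map $x$.

(b) Let

$$
E_{j,m}=\{p\in C_m:\ \omega_p(1/m,q)\le1/j\ \text{ for all unit vectors }q\}.
$$

Enlarge the exceptional set of (a) by the points at which some $E_{j,m}$ is porous. The result is σ-porous. Let $p$ lie outside it and satisfy (H1b) and (H2b).

Given $j$, (H1b) yields $m$ with $p\in E_{j,m}$. As $h\to0$, we can choose $h'=h+o(\|h\|)$ with $p+h'\in E_{j,m}$. Lemma 3.3, with $t=\|h'\|$ and $\delta=1/(2m)$, gives

$$
\|R(p,p+h')-V_p(-h')\|\le\big(2/j+o(1)\big)\|h\|.
$$

Since $\|V_p(-h')\|\le m\|h'\|$, Lemma 3.2 and part (a) give

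$$
X_p\big(V_p(-h')\big)=x(p)+x'(p)h'+o(\|h\|)=x(p)+x'(p)h+o(\|h\|).
$$

Also $\|x(p+h)-x(p+h')\|\le Km\|h-h'\|$, by (3.3). Together with (3.2), these estimates show that

$$
\limsup_{h\to0}\frac{\|x(p+h)-x(p)-x'(p)h\|}{\|h\|}\le\frac{2K}{j}.
$$

Let $j\to\infty$.

(c) The map $R$ is continuous in its first argument, hence jointly continuous by (3.3). Therefore the sets

$$
E_m=\{p\in C_m:\ \omega_p(\delta,q)\le m\delta^{1/m}\ \text{ for all }0<\delta\le1/m,\ \|q\|=1\}
$$

are closed. By hypothesis they cover $\mathbb R^n$.

Suppose that $p\in E_m$ and that $E_m$ is not porous at $p$. Choose $h'=h+o(\|h\|)$ with $p+h'\in E_m$. Lemma 3.3, with $t=\|h'\|$ and $\delta=\sqrt t$, gives $R(p,p+h')=V_p(-h')+o(\|h\|)$. We may replace $h'$ by $h$, by (3.3) and the uniform continuity of $V_p$ on bounded sets. As in (a), $x$ is then semi-differentiable at $p$ and (1.1) holds.

Let $M$ be any nonempty set of points at which this conclusion fails. By Baire's theorem in $\overline M$, there are an index $m$ and an open set $U$ with $\emptyset\ne M\cap U\subset E_m$. By the preceding paragraph, $E_m$ is porous at each point of $M\cap U$. Hence $M\cap U$ is porous. ■

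**Example 3.1 (The direction must be reversed)** Let $\mathcal P=\mathcal H=\mathbb R$, $A(p,x)=x$ and $\xi(p)=p$. Let $B(p,\cdot)$ be the normal cone operator of $[p,\infty)$. Then $x(p)=p$, and (H1) and (H2) hold everywhere. Here $a_p(q)=-q$, $b_p(q)=q_+$, and $B'_p$ is the normal cone operator of $[0,\infty)$. Formula (1.1) gives $w=q_+-(-q)_+=q$. The forward version $\Sigma_p(-V_p(q))$ equals $2q_+$, which is wrong for every $p$ and every $q\neq0$.

**Example 3.2 (Why (H1) involves the resolvent)** Let $c(p)=(p,W(p))$, where $W:\mathbb R\to\mathbb R$ is continuous and nowhere differentiable. Take $A(p,x)=x$ and $\xi=0$ on $\mathbb R^2$, and let $B(p,\cdot)$ be the normal cone operator of $\{c(p)\}$. Both $B(p,\cdot)$ and $B(\cdot,c(p))$ have affine graphs, so both are proto-differentiable, and (H2) holds. Yet $x=c$ is nowhere differentiable. Thus proto-differentiability of $B$ in $p$ alone cannot replace the resolvent condition in (H1).

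## 4 Optimality of the exceptional sets

Placing bumps in the holes of a porous set is a familiar way to destroy differentiability; see [11]. Here we must also make the resulting map solve an equation that is smooth in each variable separately.

**Theorem 4.1** *Let $N\subset\mathbb R^n$ be σ-porous and let $0<\varepsilon<1$. There is $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ whose partial gradient $A(p,y)=\nabla_yf(p,y)$ has the following properties.*

(a) *The map $(p,y)\mapsto A(p,y)-y$ is $\varepsilon$-Lipschitz and of class $C^1$ in each variable separately.*

(b) *The solution $x(p)$ of $p=A(p,x)$, that is, the minimizer of $f(p,\cdot)-\langle p,\cdot\rangle$, is Lipschitz. For every $p\in N$ there is $q$ such that $t\mapsto x(p+tq)$ has no right derivative at $0$.*

*If $N$ is porously scattered, $A$ can be taken of class $C^\infty$ in each variable separately.*

**Proof.** We may assume $N\neq\emptyset$.

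*Step 1: closed sets.* There are nonempty closed sets $D_j$, $j\ge1$, such that each $p\in N$ belongs to some $D_j$ that is porous at $p$. Indeed, take the closures of the porous pieces of $N$.

If $N$ is porously scattered, we can also arrange that

$$
\text{every nonempty subfamily of }\{D_j\}\text{ has a largest member.} \tag{4.1}
$$

To see this, put $M_0=N$. If $M_\beta\ne\emptyset$, choose $U_\beta$ in a fixed countable base of open sets so that $M_\beta\cap U_\beta$ is nonempty and porous. Put $M_{\beta+1}=M_\beta\setminus U_\beta$, and take intersections at limit ordinals. The sets $U_\beta$ are distinct, so the process exhausts $N$ at a countable ordinal. The closed sets $\overline{M_\beta}$ decrease, and $\overline{M_\beta}$ is porous at every point of $M_\beta\cap U_\beta$. Enumerate the nonempty ones, with repetitions if necessary.

*Step 2: balls.* Write $d_j=\operatorname{dist}(\cdot,D_j)$. Let $\mathcal B_j$ be a maximal disjoint family of balls $\mathbb B(c,r)$ with $r=d_j(c)/2$ and $0<d_j(c)\le1/j$. Call $j$ *active at $p$* if there are $\kappa>0$ and balls $\mathbb B(c_\nu,r_\nu)\in\mathcal B_j$ with

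$$
c_\nu\to p,\qquad \kappa\|c_\nu-p\|\le r_\nu\le\|c_\nu-p\|. \tag{4.2}
$$

If $D_j$ is porous at $p$, then $j$ is active at $p$. Indeed, there are points $y\to p$ with $d_j(y)\ge\kappa_0\|y-p\|>0$. By maximality, $\mathbb B(y,d_j(y)/2)$ meets some $\mathbb B(c,r)\in\mathcal B_j$. From $\|y-c\|<(d_j(y)+d_j(c))/2$ we get $d_j(y)/3<d_j(c)<3d_j(y)$. Hence $\|c-p\|\le3\|y-p\|$ and $r\ge\kappa_0\|c-p\|/18$. Finally, $r\le\|c-p\|$ because $p\in D_j$.

Under (4.1), every point $y$ lies in only finitely many of the balls. Indeed, if $y$ lies in a ball of $\mathcal B_j$, then $0<d_j(y)\le3/(2j)$. By (4.1), the positive numbers among the $d_j(y)$ are bounded away from zero.

*Step 3: the solution.* Choose a smooth $1$-Lipschitz function $\varphi$, compactly supported in $\mathbb B(0,1/4)$, with $0\le\varphi\le\varphi(0)=1/8$. Fix a unit vector $e$, and let $\lambda_j=\eta10^{-j}$ with $0<\eta\le1$. Put

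$$
g_j(p)=\sum_{\mathbb B(c,r)\in\mathcal B_j}r\,\varphi\Big(\frac{p-c}{r}\Big),\qquad g=\sum_j\lambda_jg_j,\qquad x(p)=p+g(p)e .
$$

Each $g_j$ is $1$-Lipschitz, being the supremum of its terms. So $g$ is $\frac14$-Lipschitz, and $x$ is a bijection of $\mathbb R^n$ with

$$
\tfrac34\|p-p'\|\le\|x(p)-x(p')\|\le\tfrac54\|p-p'\|. \tag{4.3}
$$

If $j$ is not active at $p$, then $g_j$ is differentiable at $p$. This is clear when $p$ lies in a ball of $\mathcal B_j$. Otherwise $g_j(p)=0$, and we claim that the derivative is zero. If not, there are points $y\to p$ with $g_j(y)\ge\kappa_0\|y-p\|>0$. Each lies in $\mathbb B(c,r/4)$ for some ball of $\mathcal B_j$, and $r\le\|c-p\|$. It follows that

$$
r/8\ge\kappa_0\|y-p\|\ge\tfrac34\kappa_0\|c-p\|,
$$

so $j$ is active, a contradiction.

Let $p\in N$, and let $i$ be the least index active at $p$. For the balls in (4.2), put $q_\nu=(c_\nu-p)/\|c_\nu-p\|$ and

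$$
\Delta_\nu G=G(c_\nu+r_\nu q_\nu/4)+G(c_\nu-r_\nu q_\nu/4)-2G(c_\nu).
$$

The three points lie on one ray from $p$, at distance $O(r_\nu)$ from $p$. Hence $\Delta_\nu G=o(r_\nu)$ whenever $G$ is B-differentiable at $p$. This applies to $g_j$ for $j<i$. On the other hand, $\Delta_\nu g_i=-r_\nu/4$, and $|\Delta_\nu g_j|\le r_\nu/2$ for $j>i$. Since $\sum_{j>i}\lambda_j=\lambda_i/9$,

$$
\Delta_\nu g\le-\lambda_i\Big(\frac14-\frac1{18}\Big)r_\nu+o(r_\nu).
$$

So $x$ is not B-differentiable at $p$. Being Lipschitz on $\mathbb R^n$, it lacks a one-sided directional derivative there.

*Step 4: the equation.* Choose a smooth $\psi$, compactly supported in $\mathbb B(0,3/4)$, with $\nabla\psi=e$ on $\mathbb B(0,1/2)$. Define

$$
f(p,y)=\frac12\|y\|^2-\sum_j\lambda_j\sum_{\mathbb B(c,r)\in\mathcal B_j}r^2\,\varphi\Big(\frac{p-c}{r}\Big)\,\psi\Big(\frac{y-x(c)}{r}\Big).
$$

For fixed $p$, only balls containing $p$ contribute. For fixed $y$, only balls containing $x^{-1}(y)$ contribute, by (4.3). In either case there is at most one term for each $j$. We may therefore differentiate termwise:

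$$
A(p,y)=y-\sum_j\lambda_j\sum_{\mathbb B(c,r)\in\mathcal B_j}r\,\varphi\Big(\frac{p-c}{r}\Big)\,\nabla\psi\Big(\frac{y-x(c)}{r}\Big).
$$

A term with index $j$ and its first derivatives are bounded by $C\lambda_j$, where $C$ depends only on $\varphi$ and $\psi$. Uniform convergence gives (a) when $\eta$ is small. Under (4.1), the sum is finite once either variable is fixed, so $A$ is separately $C^\infty$.

Finally, if $\varphi((p-c)/r)\ne0$, then $\|x(p)-x(c)\|\le5r/16$, so $\nabla\psi((x(p)-x(c))/r)=e$. Hence $A(p,x(p))=x(p)-g(p)e=p$. ■

In infinite dimensions, parts (a) and (b) of Theorem 3.1 involve different classes of sets. Both are sharp.

**Theorem 4.2** *Let $\mathcal P$ be a separable Hilbert space, and let $N\subset\mathcal P$ be σ-directionally porous (respectively, σ-porous). There are a separable Hilbert space $\mathcal H$ and data satisfying (i)–(iii), with $B=0$, $\xi$ bounded linear, and $A$ Lipschitz and separately of Fréchet class $C^1$, such that $x$ is semi-differentiable (respectively, B-differentiable) at no point of $N$.*

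**Proof.** Assume $N\ne\emptyset$, and write $N=\bigcup_jN_j$ with each $N_j$ nonempty and directionally porous (respectively, porous). Let $d_j=\min(1,\operatorname{dist}(\cdot,N_j))$.

By [3], a Lipschitz function on a separable Riemannian manifold, possibly of infinite dimension, can be approximated within any positive continuous tolerance by a $C^\infty$ function with almost the same Lipschitz constant. Apply this on the components of $\mathcal P\setminus\overline{N_j}$ and extend by zero. We obtain a $2$-Lipschitz function $\rho_j$, smooth off $\overline{N_j}$, with $d_j/2\le\rho_j\le2d_j$.

Choose $\chi\in C_c^\infty((1/2,2))$ with $\chi(1)=1$. On $[0,\infty)^2$ define the Lipschitz complex-valued function

$$
\Theta(s,t)=s\,e^{\mathrm i\log s}\chi(t/s)\quad(s>0),\qquad\Theta(0,t)=0 .
$$

Put $\Phi_j(p,y)=\Theta(\rho_j(p),\rho_j(y))$. If one variable is fixed in $\overline{N_j}$, this function vanishes identically. If one variable is fixed outside $\overline{N_j}$, it vanishes when the other is near $\overline{N_j}$. So $\Phi_j$ is separately smooth.

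For small $\eta>0$, the map $\Phi=(\eta10^{-j}\Phi_j)_j$ into $\ell^2(\mathbb C)$ is $1$-Lipschitz and separately $C^1$. On the real Hilbert space $\mathcal H=\mathcal P\times\ell^2(\mathbb C)$, take

$$
A(p,(y,v))=(y,\ v-\Phi(p,y)),\qquad\xi(p)=(p,0).
$$

Then (i) holds with $\alpha=1/2$, and $x(p)=(p,\Phi(p,p))$. Up to constant factors, the components of $\Phi(p,p)$ are the functions $g_j=\rho_je^{\mathrm i\log\rho_j}$, which vanish on $N_j$.

Let $p\in N_j$. There are $h_\nu\to0$ with $\rho_j(p+h_\nu)\ge\kappa\|h_\nu\|>0$, lying on a single ray in the directional case. The differentiability in question would imply

$$
\frac{2g_j(p+h_\nu/2)}{g_j(p+h_\nu)}\to1 .
$$

Taking moduli gives $\rho_j(p+h_\nu/2)/\rho_j(p+h_\nu)\to1/2$. But then the displayed quotient tends to $e^{-\mathrm i\log2}\ne1$. ■

We now drop the maximality in (H2). The next lemma uses a scale of open sets of the Lusin-Menchoff type employed by Zahorski [18]. As in Wachsmuth's example [16], the obstruction is weak convergence without norm convergence.

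**Lemma 4.1** *For every null set $N\subset\mathbb R$ there are a null set $N'\supset N$ and a bounded $1$-Lipschitz curve $\gamma:\mathbb R\to\ell^2$ with the following properties. The curve is differentiable off $N'$. At each $s\in N'$, the quotients $(\gamma(s+h)-\gamma(s))/h$ tend weakly to $0$ as $h\to0$, and have norm at least $1/4$ for small $h\neq0$.*

**Proof.** For open sets, write $V\prec U$ if $V\subset U$ and $V$ has density zero at every point outside $U$.

Let $Z$ be a null subset of an open set $U\ne\mathbb R$. By outer regularity, there is an open $V$ with $Z\subset V\subset U$ and $\int_V\operatorname{dist}(s,\mathbb R\setminus U)^{-2}\,ds\le1/2$. Then

$$
|V\cap I|\le|I|^2/2\quad\text{for every interval }I\not\subset U, \tag{4.4}
$$

and in particular $V\prec U$.

The relation $\prec$ admits interpolation. If $V\prec U$, the points outside $V$ at which $V$ does not have density zero form a null subset of $U$. Cover them by some $V'\prec U$. Then $V\prec V\cup V'\prec U$.

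Take an open $U_0\supset N$ with $|U_0|\le1$. Obtain $U_{j+1}\supset N$ from $U_j$ by (4.4). Applying (4.4) to the closures of the components of $U_j$ gives $|U_{j+1}|\le|U_j|/2$. So $N'=\bigcap_jU_j$ is null. By interpolation, define $U_\theta$ for all dyadic $\theta\ge0$ so that $U_{\theta'}\prec U_\theta$ whenever $\theta<\theta'$. Put

$$
g(s)=\sup\big(\{0\}\cup\{\theta:\ s\in U_\theta\}\big).
$$

This function is lower semicontinuous, and it is finite off $N'$. If $g(s)<\theta<\theta'$, then $\{g>\theta'\}\subset U_{\theta'}$ has density zero at $s$. Hence $g$ is approximately continuous off $N'$.

Let $e(\theta)=\big((1-|\theta-j|)_+\big)_{j\ge1}\in\ell^2$ and $\gamma(s)=\int_0^se(g(\sigma))\,d\sigma$. The map $e$ is continuous, with $\|e(\theta)\|\le1$ and $e(0)=0$. So $\gamma$ is bounded, $1$-Lipschitz, and differentiable off $N'$.

Let $I$ be a short interval with an endpoint $s\in N'$, and let $j$ be the largest integer with $I\subset U_j$. Then $j\to\infty$ as $|I|\to0$. Since $g\ge j$ on $I$, the first $j-1$ coordinates of the mean of $e\circ g$ over $I$ vanish. This gives the weak convergence.

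Since $I\not\subset U_{j+1}$, (4.4) shows that $j\le g\le j+2$ on at least half of $I$. The coordinates $j,j+1,j+2$ of the mean therefore sum to at least $1/2$. Its norm is at least $1/(2\sqrt3)>1/4$. ■

**Theorem 4.3** *Let $N\subset\mathbb R$ be null. There is a Lipschitz maximal monotone operator $B$ on $\mathbb R\times\ell^2$, proto-differentiable at every point, such that the solution of $(2p,0)=x+B(x)$ has no one-sided derivative at any $p\in N$.*

**Proof.** With $\gamma$ from Lemma 4.1, put $B(s,y)=(s,y-\gamma(s))$. This operator is monotone and Lipschitz on the whole space, hence maximal monotone. It is differentiable at $(s,y)$ when $s\notin N'$.

Let $s\in N'$, $t_\nu\downarrow0$ and $\sigma_\nu\to\sigma$. The quotients $(\gamma(s+t_\nu\sigma_\nu)-\gamma(s))/t_\nu$ have no norm limit if $\sigma\ne0$, and they tend to $0$ if $\sigma=0$. Thus the inner and outer limits in Definition 2.2 both equal $\{((0,v),(0,v)):v\in\ell^2\}$. So $B$ is proto-differentiable at $(s,y)$.

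The solution is $x(p)=(p,\gamma(p)/2)$, which has no one-sided derivative on $N'$. ■

**Corollary 4.1** *Fix a row of the table and a set $N\subset\mathcal P$. There is a problem $\mathrm{VI}(p)$, on some Hilbert space, that satisfies the hypotheses at every parameter and whose solution lacks the stated property at every point of $N$, if and only if $N$ belongs to the stated class.*

| $\mathcal P$ | Hypotheses | Property of $x$ | Class of $N$ |
|---|---|---|---|
| $\mathbb R^n$ | those of Theorem 3.1(c) | semi-differentiable | porously scattered |
| $\mathbb R^n$ | (H1), (H2) | differentiable | σ-porous |
| separable Hilbert | (H1), (H2) | Hadamard differentiable | σ-directionally porous |
| separable Hilbert | (H1b), (H2b) | Fréchet differentiable | σ-porous |
| $\mathbb R$ | (H1), and (H2) without maximality | differentiable | Lebesgue null |

**Proof.** Theorems 4.1–4.3 supply the examples, and Theorem 3.1 gives the converse in the first four rows. In the last row, (H1) and (3.3) give $x(p+h)-x(p)=O(|h|)$ at every $p$. Such a map from $\mathbb R$ to a Hilbert space is differentiable almost everywhere, by Stepanov's theorem [7]. ■

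**Remark 4.1** The third and fourth rows differ greatly. In a separable space, σ-directionally porous sets are null for every nondegenerate Gaussian measure. In infinite dimensions, by a theorem of Preiss and Tišer, a σ-porous set can have a complement that is null in this sense [12], [4, Chapter 6]. So the Fréchet differentiability in Theorem 3.1(b) can fail almost everywhere, even for separately $C^1$ data.

## 5 Application to primal-dual systems

Let $\mathcal U$ and $\mathcal V$ be real Hilbert spaces. As in [2, Section 4], consider the Kuhn-Tucker system

$$
\begin{cases}
\xi_1(p)-L(p)^*v\in A_1(p,u)+S(p,u),\\
\xi_2(p)+L(p)u\in A_2(p,v)+T(p,v).
\end{cases} \tag{5.1}
$$

Here $A_1,A_2$ satisfy (i), $S,T$ satisfy (ii), and the linear operators $L(p):\mathcal U\to\mathcal V$ are uniformly bounded. At the solution $(u,v)=(u(p),v(p))$, let $u^*\in S(p,u)$ and $v^*\in T(p,v)$ be the elements that realize (5.1).

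**Corollary 5.1** *Outside a σ-directionally porous set of parameters $p$, the following holds. Suppose that*

(a) *the maps $A_1(\cdot,u)+L(\cdot)^*v-\xi_1$ and $A_2(\cdot,v)-L(\cdot)u-\xi_2$ have semi-derivatives $a_1,a_2$ at $p$;*

(b) *the resolvents of $S$ and $T$, evaluated at the fixed points $u+u^*$ and $v+v^*$, have semi-derivatives $b_1,b_2$ in the parameter at $p$;*

(c) *$A_1(p,\cdot),A_2(p,\cdot)$ have semi-derivatives $A_1',A_2'$ at $u,v$, and $S(p,\cdot),T(p,\cdot)$ have maximal monotone proto-derivatives $S',T'$ at $u,v$ relative to $u^*,v^*$.*

*Then the solution is Hadamard differentiable at $p$, and its derivative $(\dot u,\dot v)$ in the direction $q$ solves*

$$
\begin{cases}
a_1(-q)-b_1(-q)-L(p)^*\dot v\in A_1'(\dot u)+S'\big(\dot u+b_1(-q)\big),\\
a_2(-q)-b_2(-q)+L(p)\dot u\in A_2'(\dot v)+T'\big(\dot v+b_2(-q)\big).
\end{cases}
$$

**Proof.** On $\mathcal U\times\mathcal V$, take $B=S\times T$, $\xi=(\xi_1,\xi_2)$ and

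$$
A(p,(u,v))=\big(A_1(p,u)+L(p)^*v,\ A_2(p,v)-L(p)u\big).
$$

The coupling is skew and uniformly bounded, so (i) holds. The resolvent and the proto-derivative of $B$ are computed componentwise. Apply Theorem 3.1(a). ■

**Example 5.1** Theorem 4.1 of [2] assumes differentiability of both $L$ and $L^*$. If differentiability is understood vector by vector, the assumption on the adjoint cannot be omitted, even after discarding a meagre set of parameters.

Take $\gamma$ from Lemma 4.1 for a residual null set $N$. Let $\mathcal U=\ell^2$, $\mathcal V=\mathbb R$ and $L(p)u=\langle\gamma(p),u\rangle$. Let $A_1,A_2$ be the identities, $S=T=0$, $\xi_1=0$ and $\xi_2=1$. Then $L(\cdot)u$ is differentiable everywhere for each $u$, and

$$
v(p)=\frac1{1+\|\gamma(p)\|^2},\qquad u(p)=-v(p)\gamma(p).
$$

Since $\gamma$ is Lipschitz and weakly differentiable everywhere, $\|\gamma\|^2$ is differentiable everywhere. So the dual solution is differentiable everywhere, while the primal solution is differentiable at no point of $N$.

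## 6 Concluding remarks

For $p\in\mathbb R^n$, replacing joint differentiability by the partial hypotheses (H1) and (H2) costs a σ-porous set of parameters, and no smaller class of sets suffices. Even separate $C^\infty$ smoothness leaves exceptional sets, although they are then nowhere dense. Classical implicit function theory [9] and results at a prescribed parameter, such as [2, 8, 17], are therefore not superseded: some link between the two variables is needed to reach a given point.

Corollary 4.1 describes the exceptional sets up to inclusion. It does not say which sets are *equal* to a non-differentiability set. Theorem 4.1 uses a state space of the same dimension as the parameter space, and we do not know the sharp class when $\dim\mathcal H<n$. We have also left open the case of separately real-analytic data.
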